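# Lie Brackets Decide When Gradient Reversal Shrinks near Identity Cycles of Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a normalized hierarchical loop, the probability that a truncated update ascends the loss near a critical set is known to decay as $\Theta((m2^{-m})^5)$ with the low-level depth $m$. We determine how far this decay extends. We consider smooth loops with a contractive low module, near a parameter where the limiting cycle map is the identity, as it is in that model. Each parameter then induces a vector field on the state space. If these fields are linearly independent, the ascent region shrinks for every nondegenerate stationary task exactly when their span is closed under Lie brackets with the fields of the truncated parameters.

The normalized model is maximal. Adding low-level parameters with independent new fields produces, for some task, nearly opposite gradients on a region that does not shrink. One scalar bias suffices, on a task that satisfies the original hypotheses. For loops whose first- and second-order fields are independent, with $n_H\ge1$ exact and $n_L\ge1$ truncated parameters, the ascent probability near a nondegenerate minimum can be arbitrarily close to one. An additive correction of such a loop needs exactly $n_Hn_L+\binom{n_L}{2}$ data moments, whereas signed weights on the last two cycles need none.

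## 1 Introduction

Looped networks apply the same modules many times and are often trained by differentiating only the later applications (Geiping et al., 2025; Wang et al., 2025). The resulting update can point uphill. One would like additional depth to make this event rare.

Anonymous (2026) proves that it does so in a normalized loop with two trainable $2\times2$ matrices. Near a critical set on which the limiting cycle map is the identity, the ascent region has initialization probability $\Theta((m2^{-m})^5)$. A correction built from one data moment lowers this to $O(2^{-5m})$. We ask which architectures share this behavior, and what a correction costs in the others.

Our starting point is one step in Appendix A.4 of that paper. Its parameters move the angular state along the fields $1$, $\cos2t$ and $\sin2t$. A commutator term drops out of the calculation because these fields span a Lie algebra. We show that such closure is necessary. Without it, the cycle contributions can differ at first order in the distance to the critical point. The full gradient has the same order, so a cone of ascent directions can survive at every large depth.

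All results are local to an identity cycle and hold with the number of cycles fixed. This setting favors truncation, because all cycle contributions agree there in the limit, sample by sample. The lower bounds concern worst-case tasks with nonzero residuals.

We make three contributions. ♠ **An exact criterion.** For linearly independent parameter fields, bracket closure is necessary and sufficient for shrinkage on all nondegenerate stationary tasks. For analytic fields on an interval, it permits at most three truncated parameters. ♥ **Maximality of the normalized model.** Every enlargement of its low module by independent new fields has persistent, nearly opposite gradients on some task. One bias changes the probability from $\Theta((m2^{-m})^5)$ to $\Theta(1)$ within the original task family. ♣ **The cost of repair.** We find the exact number of data moments needed to correct a free loop (Section 4), and the shortest backward window that works for all loops in our setting.

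## 2 Preliminaries

### 2.1 Forward computation and objective

Fix $C\ge2$ cycles, an initial low state $z$, and an open set $\mathcal X\subset\mathbb R^d$ of inputs. For $\theta\in\mathbb R^n$, the forward pass starts from $h_0=x$ and $l_0=z$ and computes
$$
l_i=\mathcal L_\theta^m(l_{i-1};h_{i-1}),\qquad h_i=\mathcal H_\theta(h_{i-1},l_i),\qquad i=1,\dots,C. \tag{1}
$$
Both modules are smooth in all arguments.

**Assumption 2.1 (Identity cycle).** There is $q\in(0,1)$ such that each $x\in\mathcal X$ has a compact convex set $Y\ni z$ with the following property. For $(\theta,h)$ near $(0,x)$, the map $\mathcal L_\theta(\cdot;h)$ sends $Y$ into itself and has derivative norm at most $q$ there. If $l^*_\theta(h)$ denotes its fixed point, the cycle map $T_\theta(h)=\mathcal H_\theta(h,l_\theta^*(h))$ satisfies $T_0=\mathrm{id}$.

This assumption holds throughout. A *task* is a compactly supported distribution of samples $(x,y)$, with objective $F_m(\theta)=\mathbb E\,\ell(h_C,y)$. The general results hold for either of two losses:

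- the squared loss $\frac12(\langle\zeta,h\rangle-y_0)^2$, where the label $y=(\zeta,y_0)$ includes a readout vector;
- the cosine loss $1-\cos(h-y)$, when $d=1$.

The subscript $\infty$ refers to the model with output $T_\theta^C(x)$. A task is *stationary* if $\nabla F_\infty(0)=0$. It is *nondegenerate* if $H=\nabla^2F_\infty(0)$ is invertible.

### 2.2 Gradients and alignment

Give each cycle its own copy of $\theta$. Let $c_{i,m}$ be the gradient of the objective in copy $i$, evaluated with all copies equal. The full gradient is $g_{\mathrm F,m}=\sum_i c_{i,m}$. A *backward rule* is given by diagonal matrices $W_i$, and we set
$$
g_m=\sum_{i=1}^C W_ic_{i,m},\qquad P=\frac1C\sum_iW_i,\qquad M=\sum_i\Big(i-\frac{C+1}2\Big)W_i. \tag{2}
$$
We require $P\succ0$ and $M\succeq0$, and call parameter $a$ *truncated* if $M_{aa}>0$.

The *first-group mask* of Anonymous (2026) removes the first cycle's contribution to the low parameters. It has $(P_{aa},M_{aa})=(1,0)$ on high parameters and $(\frac{C-1}{C},\frac{C-1}2)$ on low parameters. Keeping only the last $k$ cycles gives $P=\frac kC I$ and $M=\frac{k(C-k)}2I$.

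For update fields $d_m$, the *ascent region* is $\{\theta:\langle g_{\mathrm F,m},d_m\rangle<0\}$. It *shrinks* if there are $K,\delta>0$ such that, for all large $m$,
$$
\langle g_{\mathrm F,m},d_m\rangle>0\qquad\text{whenever}\quad Kmq^m\le\|\theta\|\le\delta .
$$
Its volume within the ball $B_\delta$ about $0$ is then $O((mq^m)^n)$.

The *density* of a sequence of sets $E_m$ is
$$
\liminf_{\delta\to0}\ \liminf_{m\to\infty}\ \frac{\operatorname{vol}(E_m\cap B_\delta)}{\operatorname{vol}(B_\delta)} .
$$
If it is positive, then $\liminf_m\Pr(E_m)>0$ for every initialization whose probability density is bounded below near $0$. Passing to a smaller neighborhood cannot remove such a region.

### 2.3 Parameter fields and brackets

Define the vector fields $V_a=\partial_aT_\theta|_{\theta=0}$ and $T_{ab}=\partial_a\partial_bT_\theta|_{\theta=0}$ on $\mathcal X$, and write $V_\xi=\sum_a\xi_aV_a$. Let $\mathcal V$ be the span of all $V_a$, and $\mathcal V_M$ the span over truncated parameters. Put
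$$
[V,W]=DV\,W-DW\,V,\qquad S_{ab}=C\,T_{ab}+\tbinom C2\,(DV_aV_b+DV_bV_a).
$$
A task determines a residual functional and two matrices:
$$
\rho(V)=\mathbb E\langle\nabla\ell(x,y),V(x)\rangle,\qquad G_{ab}=\mathbb E\big[V_a^\top\nabla^2\ell\,V_b\big],\qquad \Omega_{ab}=\rho([V_a,V_b]).
$$
The matrix $\Omega$ is antisymmetric. We write $\rho(S)$ for the matrix with entries $\rho(S_{ab})$.

### 2.4 Normalized model

Let $e(t)=(\cos t,\sin t)^\top$ and $N(v)=v/\|v\|$. The normalized model has $h_0=e(x)$, $l_0=e(0)$, and updates
$$
l\leftarrow N(B(l+h)),\qquad h\leftarrow N(A(h+l)). \tag{3}
$$
It uses the cosine loss and the first-group mask. We work in angles, with $\mathcal X=(-\pi,\pi)$ and $\theta=(A-I,B-I)$. At $\theta=0$ both updates equal $(l+h)/2$ for $|l-h|<\pi$. Assumption 2.1 therefore holds for any $q\in(\frac12,1)$, with $Y=[x-g,x+g]$ and $|x|<g<\pi$. The parameter fields span the Lie algebra
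$$
\mathfrak s=\operatorname{span}\{1,\cos2t,\sin2t\}.
$$

Assumption 2.1 of Anonymous (2026) takes a symmetric input $X$ and the target $\kappa X$, with $0<\kappa<1$. Writing $r=\sin((1-\kappa)X)$, $c=\cos((1-\kappa)X)$ and $J_0=\mathbb E[r\sin4X]$, it requires
$$
\begin{gathered}
\mathbb E[r\sin2X]=0,\quad \mathbb E[Xr\cos2X]\ne0,\quad J_0>0,\quad \mathbb E[c\sin^22X]+J_0>0,\\
M_2=\begin{pmatrix}\mathbb Ec&\mathbb E[c\cos2X]\\ \mathbb E[c\cos2X]&\mathbb E[c\cos^22X]-J_0\end{pmatrix}\succ0 .
\end{gathered} \tag{4}
$$
Under (4), Theorem 3.2 of that paper gives ascent probability $\Theta((m2^{-m})^5)$ for uniform initialization in a fixed neighborhood of $(I,I)$.

## 3 Nearly Opposite Gradients in a Region That Does Not Shrink

We first expand the cycle contributions. The expansion gives a criterion for shrinkage, and then shows that the normalized model cannot be enlarged.

### 3.1 The omitted contribution near an identity cycle

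**Proposition 3.1 (Bracket expansion).** *A task is stationary if and only if $\rho(\mathcal V)=0$. In that case $H=C^2G+\rho(S)$ and*
$$
c_{i,m}(\theta)=\frac1CH\theta+\Big(i-\frac{C+1}2\Big)\Omega\theta+O(\|\theta\|^2+mq^m). \tag{5}
$$
*Up to the same error, $g_{\mathrm F,m}=H\theta$ and $g_m=(PH+M\Omega)\theta$.*

The contributions vary linearly with the cycle index. This variation cancels in the full sum, but a rule that favors late cycles retains the term $M\Omega\theta$, which does not depend on $m$. Equation (25) of Anonymous (2026) is the corresponding calculation for the normalized model. There the brackets lie in $\mathcal V$, so stationarity forces $\Omega=0$. The general proof is in Appendix A.2.

### 3.2 Closure is necessary and sufficient

A nonzero bracket term need not cause ascent, because $PH$ may dominate it. Enlarging the residual does not settle the matter, since the same residual enters $H$. The next theorem shows that some task nevertheless exposes the term.

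**Theorem 3.2 (Closure criterion).** *Consider a loop satisfying Assumption 2.1 and a backward rule (2).*

1. *If $[\mathcal V_M,\mathcal V]\subset\mathcal V$, the ascent region shrinks for every nondegenerate stationary task.*
2. *If $[\mathcal V_M,\mathcal V]\not\subset\mathcal V$ and $V_1,\dots,V_n$ are linearly independent, there is a finitely supported stationary task with $H\succ0$ whose ascent region has positive density.*

Thus, for independent fields, there is no intermediate worst-case rate. The ascent probability either decays exponentially on every nondegenerate stationary task or stays bounded below near some nondegenerate minimum. The criterion does not involve the contraction rate or the second derivatives $T_{ab}$.

Closure is very restrictive for a scalar state, by an argument that goes back to Lie (1880).

**Corollary 3.3 (At most three directions).** *If $\mathcal X$ is an interval, the fields are analytic, and $[\mathcal V_M,\mathcal V]\subset\mathcal V$, then $\dim\mathcal V_M\le3$.*

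The normalized model attains this bound. Both results are proved in Appendix A.3.

### 3.3 The normalized model is maximal

The eight parameters of (3) have linearly dependent fields, so its extensions require a separate argument. An *enlargement* adds parameters $\beta\in\mathbb R^p$, $p\ge1$, to the low module. We require that the new update be smooth, that it reduce to (3) at $\beta=0$, and that the $p$ new fields be linearly independent modulo $\mathfrak s$. The matrices $A$ and $B$ remain trainable.

**Theorem 3.4 (Maximality).** *For every enlargement and every $C\ge2$, there is a finitely supported stationary task such that, for every $\gamma\in(0,1)$, the region $\{\cos(g_{\mathrm F,m},g_m)<-\gamma\}$ has positive density.*

This theorem chooses the targets freely. For a single bias, the original targets suffice.

**Theorem 3.5 (One bias).** *Replace the low update in (3) by*
$$
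l\leftarrow N\big(B(l+h)+\beta\,e(\pi/2)\big), \tag{6}
$$
*with $\beta\in\mathbb R$ trainable. For every $C\ge2$ and $\gamma\in(0,1)$, some nine-point input distribution satisfies (4) with $\kappa=\frac12$, is stationary for (6), and gives the region $\{\cos(g_{\mathrm F,m},g_m)<-\gamma\}$ positive density.*

On this one task, the ascent probability is $\Theta((m2^{-m})^5)$ when the bias is frozen at zero and $\Theta(1)$ when it is a parameter. Section 5 describes the example, and Appendix B proves both theorems.

## 4 Which Corrections Restore Shrinkage?

### 4.1 How large the ascent region can be

Call a loop *free* if the fields $V_a$, $S_{ab}$ $(a\le b)$ and $[V_a,V_b]$ $(a<b)$ are jointly linearly independent. Free loops exist for every split of the parameters into a high block $I_H$ and a low block $I_L$. An example with scalar states and $z=0$ is
$$
\mathcal L_\theta(l;h)=\tfrac12\Big(l+\sum_{a\in I_L}\theta_a\sin4^ah\Big),\qquad \mathcal H_\theta(h,l)=h+l+\sum_{a\in I_H}\theta_a\sin4^ah. \tag{7}
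$$

**Theorem 4.1 (Density close to one).** *Suppose a free loop has at least one truncated and one untruncated parameter. For every $\varepsilon>0$, some stationary task with $H\succ0$ has ascent density at least $1-\varepsilon$.*

### 4.2 Corrections from data moments

A *$k$-moment correction* fixes continuous functions $\psi_1,\dots,\psi_k$ of a sample. Given $\mu=\mathbb E\psi\in\mathbb R^k$, it uses the update
$$
d_m(\theta)=R_\mu\,g_m(\theta)+\Delta_{m,\mu}(\theta).
$$
Here $R_\mu$ is positive and diagonal. The fields $\Delta_{m,\mu}$ are continuous and converge pointwise near $0$ to a field that is differentiable at $0$. The dependence on $\mu$ is arbitrary. This class contains fixed positive block weights and the correction of Anonymous (2026), which has $k=1$.

**Theorem 4.2 (Exact moment complexity).** *Consider a free loop with $n_L$ truncated and $n_H$ untruncated parameters, and put*
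$$
k_*=n_Hn_L+\binom{n_L}2 .
$$
*Some $k_*$-moment correction has a shrinking ascent region on every nondegenerate stationary task. Every correction with fewer moments has positive ascent density on some stationary task with $H\succ0$.*

When a fixed fraction of the parameters is truncated, the number of moments is therefore quadratic in $n$.

### 4.3 Corrections from cycle weights

The bracket term also disappears when $M=0$, that is, when the weights are centered on the middle cycle.

**Corollary 4.3 (Shortest backward window).** *Let the $V_a$ be linearly independent, and suppose $\mathcal V$ is not a Lie algebra. Consider rules $W_i=w_iI$ supported on the last $k$ cycles. Shrinkage on all nondegenerate stationary tasks is achievable with nonnegative weights exactly when $k\ge(C+1)/2$, and with signed weights exactly when $k\ge2$.*

The signed rule is
$$
g_m=\frac{C(C-1)}2\,c_{C-1,m}-\frac{C(C-3)}2\,c_{C,m}. \tag{8}
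$$
It extrapolates the last two contributions to the middle of the loop, and it works for every loop satisfying Assumption 2.1. The proofs for this section are in Appendix C.

## 5 A Worked Example

The task behind Theorem 3.5 can be computed by hand. Take $\kappa=\frac12$ and a symmetric input with $|X|\in\{\pi/3,2\pi/3\}$, in the proportion $\sqrt3:1$. The field $w=\frac12+\cos2t$ vanishes at all four inputs.

Move $A$ by an amount $\tau$ along $w$. To first order, this leaves the forward states in place and changes their sensitivities. At the same time, rotate $A$ by $\varphi$ and $B$ by $-\varphi$. With $\sigma=\mathbb E[r\sin X]>0$, the first-order contributions are
$$
c_{i,\infty}\approx\sigma\Big(\varphi-\frac{C+1-i}2\,\tau\Big)e_\beta,
$$
where $e_\beta$ is the unit vector of the bias coordinate. Earlier cycles receive a larger multiple of $\tau$ because their perturbations pass through more copies of $A$. Summing over all cycles, and over all but the first, gives
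$$
g_{\mathrm F,\infty}\approx C\sigma\Big(\varphi-\frac{C+1}4\tau\Big)e_\beta,\qquad g_\infty\approx(C-1)\sigma\Big(\varphi-\frac C4\tau\Big)e_\beta. \tag{9}
$$
These vectors are exactly opposite whenever $C/4<\varphi/\tau<(C+1)/4$. Appendix B.3 derives the formulas and perturbs the task so that the strict inequalities in (4) hold.

## 6 Related Work

**Truncated backpropagation.** The closest work is Anonymous (2026), from which we take the model, the mask, and the observation that a bracket term cancels. Its Proposition 4.1 gives a sufficient condition for the cycle contributions to agree, and its affine task families exhibit ascent at a fixed parameter. It does not give a necessary condition for shrinkage or a lower bound for corrections. Tallec & Ollivier (2017) and Shaban et al. (2019) give examples in which truncated training diverges or misses stationary points. Aicher et al. (2020) and Schiller & Müller (2026) bound the truncation error under geometric decay of sensitivities, which fails across the cycles at an identity map. Schnell & Thuerey (2024) discuss the rotation that gradient stopping introduces. Merin (2026) measures the omitted gradient in looped Transformers, and Tian & Shen (2026) use disagreement between contributions to design an optimizer.

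**Lie brackets.** The dimension bound for Lie algebras of vector fields on a line and the maximality of the projective algebra are classical (Lie, 1880). We include short proofs of the versions we use. Equation (5) is a second-order composition expansion of the kind used for splitting methods, and its cancellation by centered weights is analogous to symmetric splitting (Strang, 1968). Marcotte et al. (2023) and Sweeney (2026) use brackets of fields on parameter space to study conservation laws and training order. Our brackets are taken on the state space.

## 7 Conclusion

Near an identity cycle with independent parameter fields, depth confines gradient reversal on all nondegenerate stationary tasks exactly when the fields satisfy a bracket condition. The normalized model satisfies this condition, and one extra bias breaks it. In free loops, a moment correction needs one moment for each pair of parameters with a truncated member, while centered cycle weights need none. We have not studied critical points with other cycle maps, or measured the bracket term in trained networks.

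## References

Aicher, C., Foti, N. J., and Fox, E. B. Adaptively truncating backpropagation through time to control gradient bias. *UAI*, PMLR 115, 2020.

Anonymous. Nearly opposite gradients in shrinking regions of looped networks. Submission to ICLR 2027, 2026.

Geiping, J., et al. Scaling up test-time compute with latent reasoning: A recurrent depth approach. arXiv:2502.05171, 2025.

Lie, S. Theorie der Transformationsgruppen I. *Mathematische Annalen*, 16:441–528, 1880.

Marcotte, S., Gribonval, R., and Peyré, G. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*, 2023.

Merin, A. S. How much gradient does truncated backprop lose in looped transformers? arXiv:2610.28871, 2026.

Schiller, J. D., and Müller, M. A. Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415, 2026.

Schnell, P., and Thuerey, N. Stabilizing backpropagation through time to learn complex physics. arXiv:2405.02041, 2024.

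Shaban, A., Cheng, C.-A., Hatch, N., and Boots, B. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

Strang, G. On the construction and comparison of difference schemes. *SIAM Journal on Numerical Analysis*, 5:506–517, 1968.

Sweeney, J. The geometry of sequential learning: Lie-bracket prediction of transfer order. arXiv:2606.24993, 2026.

Tallec, C., and Ollivier, Y. Unbiasing truncated backpropagation through time. arXiv:1705.08209, 2017.

Tian, X., and Shen, X. When gradient disagreement improves prediction in looped networks. arXiv:2611.35881, 2026.

Wang, G., et al. Hierarchical reasoning model. arXiv:2506.21734, 2025.

# Appendices

## A Proofs for General Loops

Constants may depend on the loop, the task and $C$, but not on $m$. The quantities $\rho,G,H,\Omega$ are linear in the sample distribution. We may therefore construct any nonzero finitely supported positive measure and normalize it afterwards.

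A *finite functional* is a finite sum of evaluations $V\mapsto\langle r,V(x)\rangle$. Evaluations separate vector fields. Hence every linear functional on a finite-dimensional space of fields is the restriction of a finite functional.

### A.1 Finite depth and density

**Lemma A.1.** *For each task, $c_{i,m}-c_{i,\infty}=O(mq^m)$ uniformly near $\theta=0$.*

*Proof.* By compactness of the support, it suffices to work near one input $x$. Let $l^{(j)}$ be the iterates within a low-level group, started in $Y$. Contraction gives $l^{(j)}-l^*=O(q^j)$, and the derivative of $l^{(j)}$ in its starting point is $O(q^j)$.

Let $Z_j$ and $Z^*$ be the derivatives of $l^{(j)}$ and $l^*$ in $(\theta,h)$. Subtracting their chain-rule equations gives
$$
\|Z_{j+1}-Z^*\|\le q\|Z_j-Z^*\|+O(q^j),
$$
so $Z_m-Z^*=O(mq^m)$. One cycle, as a function of $(\theta,h,l)$, is thus within $O(mq^m)$ of $(T_\theta(h),l_\theta^*(h))$ in $C^1$. Since $T_0=\mathrm{id}$, all high states stay near $x$ for small $\theta$ and large $m$. Composing the $C$ cycles proves the claim. ∎

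**Lemma A.2.** *Fix a stationary task. Let continuous fields $d_m$ converge pointwise near $0$ to a field $d_\infty$ with derivative $J$ at $0$.*

1. *If $d_\infty(0)=0$ and $0\le\gamma<1$, the density of $\{\langle g_{\mathrm F,m},d_m\rangle<-\gamma\|g_{\mathrm F,m}\|\|d_m\|\}$ is at least the fraction of the unit ball where $\langle H\xi,J\xi\rangle<-\gamma\|H\xi\|\|J\xi\|$. This fraction is positive if one such $\xi$ exists.*
2. *If $d_\infty(0)\ne0$ and $H$ is invertible, the ascent density is at least $\frac12$.*
3. *If $H$ is invertible and $d_m=PH\theta+O(\|\theta\|^2+mq^m)$, the ascent region shrinks.*

*Proof.* (1) The stated vectors $\xi$ form an open cone. For each of them, the limiting fields satisfy the strict inequality at $\delta\xi$ when $\delta$ is small. Wherever they satisfy it, so do the finite-depth fields for all large $m$. Apply Fatou's lemma first in $m$ and then in $\delta$.

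(2) The limiting alignment at $\delta\xi$ is $\delta\langle H\xi,d_\infty(0)\rangle+o(\delta)$. Its leading term is negative on a half-space, and the same argument applies.

(3) Put $\epsilon=\|\theta\|^2+mq^m$. By Lemma A.1, the alignment is $\langle H\theta,PH\theta\rangle+O(\|\theta\|\epsilon+\epsilon^2)$. The first term is at least a positive constant times $\|\theta\|^2$. On $Kmq^m\le\|\theta\|\le\delta$ we have $\epsilon\le(\delta+1/K)\|\theta\|$. Take $\delta$ small and $K$ large. ∎

### A.2 Proof of Proposition 3.1

With a separate copy $\theta^{i}$ in cycle $i$, Taylor expansion of $T_{\theta^C}\circ\dots\circ T_{\theta^1}(x)$ to second order gives
$$
x+\sum_iV_{\theta^i}+\frac12\sum_i\sum_{a,b}\theta_a^i\theta_b^iT_{ab}+\sum_{i>j}DV_{\theta^i}V_{\theta^j}.
$$
Each $c_{i,\infty}(0)$ therefore equals $(\rho(V_a))_a$, which proves the stationarity criterion.

Put $E_{ab}=\rho(DV_aV_b)$ and $U_{ab}=\rho(T_{ab})$. The quadratic part of the loss is
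$$
\frac12\Big(\sum_i\theta^i\Big)^{\!\top}G\Big(\sum_i\theta^i\Big)+\frac12\sum_i\theta^{i\top}U\theta^i+\sum_{i>j}\theta^{i\top}E\,\theta^j .
$$
Differentiating in $\theta^i$ and tying the copies gives
$$
Dc_{i,\infty}(0)=CG+U+(i-1)E+(C-i)E^\top .
$$
The sum over $i$ is $H=C^2G+\rho(S)$. Subtracting $H/C$ from the $i$th term leaves $(i-\frac{C+1}2)(E-E^\top)$, and $E-E^\top=\Omega$. Lemma A.1 supplies the finite-depth error. ∎

### A.3 Proof of the closure criterion

**Lemma A.3.** *Let $H\succeq0$ have kernel $\mathbb R\xi$, with $\xi\neq0$.*

1. *If $Z\xi\notin\mathbb R\xi$, then for every matrix $P'$ the form $\langle H\theta,(P'H+Z)\theta\rangle$ takes a negative value.*
2. *If $M'\succeq0$, $\Omega$ is antisymmetric and $M'\Omega\xi\ne0$, then $M'\Omega\xi\notin\mathbb R\xi$.*

*Proof.* (1) At $\theta=\xi-\epsilon Z\xi$, the form equals $-\epsilon\langle HZ\xi,Z\xi\rangle+O(\epsilon^2)$, and $\langle HZ\xi,Z\xi\rangle>0$.

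(2) If $M'\Omega\xi=\lambda\xi$, then $\langle\Omega\xi,M'\Omega\xi\rangle=\lambda\langle\Omega\xi,\xi\rangle=0$. This forces $M'\Omega\xi=0$. ∎

We use two kinds of weighted samples at an input $x$.

- *Curvature samples* have zero loss gradient and a prescribed loss Hessian $\zeta\zeta^\top$. For the squared loss, take the label $(\zeta,\langle\zeta,x\rangle)$. For the cosine loss, take $y=x$ with weight $\zeta^2$.
- *Residual samples* have a prescribed gradient $r$ and an arbitrarily small Hessian. For the squared loss, take the label $(r,\langle r,x\rangle-1/\epsilon)$ with weight $\epsilon$. For the cosine loss, take $y=x\mp\pi/2$ with weight $|r|$.

*Proof of Theorem 3.2.* Under closure, $\rho(\mathcal V)=0$ implies $M\Omega=0$. Part 1 follows from Proposition 3.1 and Lemma A.2(3).

For part 2, choose a finite functional $\rho_0$ that vanishes on $\mathcal V$ but not on $[\mathcal V_M,\mathcal V]$. Let $\Omega_0$ be its bracket matrix and $S_0=\rho_0(S)$. Then $M\Omega_0\ne0$.

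By independence, the vectors $(\langle\zeta,V_a(x)\rangle)_a$ span $\mathbb R^n$ as $(x,\zeta)$ varies. Choose a basis $u_1,\dots,u_n$ among them, with dual basis $\xi_1,\dots,\xi_n$, numbered so that $M\Omega_0\xi_n\ne0$. After possibly changing the sign of $\rho_0$, we have $\xi_n^\top S_0\xi_n\le0$.

For small $t>0$, consider the quadratic form $\sum_{j<n}u_ju_j^\top+tS_0$ in the dual basis. Its leading $(n-1)\times(n-1)$ block is $I+O(t)$. Its Schur complement $s_t$ is at most $t\,\xi_n^\top S_0\xi_n\le0$. Hence
$$
H_t=\sum_{j<n}u_ju_j^\top+|s_t|\,u_nu_n^\top+tS_0
$$
is positive semidefinite, with kernel spanned by a vector $\xi(t)=\xi_n+O(t)$. Fix $t$ small enough that $M\Omega_0\xi(t)\ne0$. By Lemma A.3, the form $\langle H_t\theta,(PH_t+tM\Omega_0)\theta\rangle$ takes a negative value.

For small $\eta>0$, the negative value persists when $H_t$ is replaced by the positive definite matrix $H_t+\eta u_nu_n^\top$. Curvature samples realize the nonnegative rank-one terms of this matrix. Residual samples realize $\rho=t\rho_0$ exactly, with an arbitrarily small change in $G$. The resulting task is stationary, has $H\succ0$, and retains the negative value. Apply Lemma A.2(1). ∎

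*Proof of Corollary 3.3.* Fix a point of the interval. The nonzero members of an $r$-dimensional space of analytic functions have exactly $r$ distinct vanishing orders there. Let $W\in\mathcal V$ have the largest order $k$. If $V\in\mathcal V_M$ has order $j\ne k$, then $[V,W]\in\mathcal V$ has order exactly $j+k-1$. Thus $j\le1$, and all orders in $\mathcal V_M$ lie in $\{0,1,k\}$. ∎

## B Proofs for the Normalized Model

### B.1 Second-order terms

Call a parameter direction *original* if it involves only $A$ and $B$. Write $A=\exp U_A$ and $B=\exp U_B$. The action of $A$ on angles is the time-one flow of $u(t)=\langle e(t+\pi/2),U_Ae(t)\rangle$, and $u$ ranges over all of $\mathfrak s$. Define $v$ from $U_B$ in the same way, and put $w=u+v$.

We expand to second order. At equilibrium, $s=(l+h)/2$ satisfies $2s-h=s+v(s)+\frac12v'v$. Hence $s=h+v+\frac32v'v$. Applying the high update and then iterating gives
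$$
T=\mathrm{id}+w+\tfrac12w'w+v'v+\tfrac12[u,v],\qquad T^C=\mathrm{id}+Cw+\tfrac{C^2}2w'w+Cv'v+\tfrac C2[u,v].
$$
The bracket lies in $\mathfrak s$. Returning to matrix entries as coordinates also changes the quadratic term only by an element of $\mathfrak s$. If $\rho(\mathfrak s)=0$, polarization therefore gives, for original directions $\xi$ and $\eta$,
$$
\xi^\top\rho(S)\eta=\tfrac{C^2}2\,\rho\big((w_\xi w_\eta)'\big)+C\rho\big((v_\xi v_\eta)'\big). \tag{10}
$$
Here $w_\xi=V_\xi$, and $v_\xi$ is the part of it due to $B$. This agrees with equation (20) of Anonymous (2026).

### B.2 Proof of Theorem 3.4

*Step 1: closure fails.* Suppose $[\mathcal V,\mathfrak s]\subset\mathcal V$, and complexify. Bracketing with $1$ is differentiation. The finite-dimensional space $\mathcal V$ is thus spanned by functions $f(t)e^{\lambda t}$, with $f$ a nonzero polynomial. We have
$$
[fe^{\lambda t},e^{\pm2it}]=\big(f'+(\lambda\mp2i)f\big)e^{(\lambda\pm2i)t}.
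$$
The polynomial keeps its degree unless $\lambda=\pm2i$. In that case it becomes zero only if it was constant.

Repeated bracketing with $e^{2it}$ must reach zero, so $f$ is constant and $\lambda\in\{2i,0,-2i,-4i,\dots\}$. Bracketing with $e^{-2it}$ similarly gives $\lambda\in\{-2i,0,2i,4i,\dots\}$. Hence $\mathcal V=\mathfrak s$, which contradicts the definition of an enlargement.

*Step 2: the residual.* By Step 1, there are a nonzero $w\in\mathfrak s$ and a finite functional $\rho$ that vanishes on $\mathcal V$ but not on $[\mathcal V,w]$. Let $\xi$ be a direction in $A$ alone with $V_\xi=w$. Then $b=\Omega\xi$ is nonzero. It is supported on the $\beta$ coordinates because $[\mathfrak s,\mathfrak s]\subset\mathfrak s$.

*Step 3: the curvature.* Let $\mathcal K=\{\eta:V_\eta=0\}$. It consists of original directions, so $b\perp\mathcal K$. For $\eta\in\mathcal K$ we have $w_\eta=0$, and also $v_\xi=0$. Thus (10) gives $\rho(S)\xi\perp\mathcal K$. It follows that
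$$
-\tfrac12b-\rho(S)\xi=(\Lambda(V_a))_a
$$
for some linear functional $\Lambda$ on $\mathcal V$. Since $w$ has finitely many zeros, multiplication by $w$ is injective on $\mathcal V$. There is therefore a finite functional $\chi$ with $C^2\chi(wV)=\Lambda(V)$ for all $V\in\mathcal V$.

*Step 4: the task.* At an input $x$, the targets $x$, $x+\pi$ and $x\mp\pi/2$ give $(\ell',\ell'')=(0,1)$, $(0,-1)$ and $(\pm1,0)$. A positive combination of such samples thus has residual functional $\rho$ and $G_{ab}=\chi(V_aV_b)$. For this stationary task, before normalization,
$$
H\xi=-\tfrac12b,\qquad (PH+M\Omega)\xi=\Big(-\frac{C-1}{2C}+\frac{C-1}2\Big)b=\frac{(C-1)^2}{2C}\,b .
$$
These vectors are nonzero and opposite. Apply Lemma A.2(1). ∎

### B.3 Proof of Theorem 3.5

*The bias field.* Let $\mathsf R_\varphi$ denote rotation by $\varphi$. At $(A,B)=(\mathsf R_\varphi,\mathsf R_{-\varphi})$, the update (6) is
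$$
l\mapsto\frac{l+h}2-\varphi+\beta\,\frac{\cos(\frac{l+h}2-\varphi)}{2\cos\frac{l-h}2}+O(\beta^2).
$$
At $\beta=0$ its equilibrium is $h-2\varphi$. Since $T=\varphi+(h+l^*)/2$, we obtain
$$
\partial_\beta T=\frac{\cos(h-2\varphi)}{2\cos\varphi}. \tag{11}
$$
In particular, $V_\beta=\frac12\cos t$. For a symmetric input, $\rho$ vanishes on even functions. Stationarity therefore reduces to $\mathbb E[r\sin2X]=0$.

*The four-point task.* Let $\pi_*$ be the distribution of Section 5. The even function $r\sin2X$ equals $\sqrt3/4$ at $\pi/3$ and $-3/4$ at $2\pi/3$, so $\pi_*$ is stationary. On its support, $\cos2X=-\frac12$ and $\cos^2X=\frac14$.

Let $\xi$ be a direction in $A$ with field $w=\frac12+\cos2t$. Let $\omega$ be the tangent at $\varphi=0$ to $(\mathsf R_\varphi,\mathsf R_{-\varphi},0)$.

We have $V_\omega=0$ and $v_\omega=-1$. By (10), the original components of $H\omega$ vanish. The derivative of (11) at $\varphi=0$ is $\sin h$. Hence
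$$
H\omega=C\sigma e_\beta,\qquad\Omega\omega=0 .
$$

Since $w$ vanishes on the support, $G\xi=0$. For an original direction $\eta$, formula (10) gives $\eta^\top H\xi=-C^2\rho(w_\eta\sin2t)$. On the support, $w_\eta$ is a combination of $1$ and $\sin2t$. The expression therefore vanishes by stationarity and parity.

For the remaining coordinate, the mixed derivative of $T$ in $\xi$ and $\beta$ is $w'V_\beta$. Moreover,
$$
\rho(w'V_\beta)=-2\,\mathbb E[r\sin X\cos^2X]=-\sigma/2,\qquad\rho(wV_\beta')=0 .
$$
Consequently,
$$
H\xi=-\frac{C(C+1)}4\sigma e_\beta,\qquad\Omega\xi=\frac\sigma2e_\beta .
$$
With (5), these identities prove (9). At $\theta_*=8\xi+(2C+1)\omega$ they give
$$
H\theta_*=-C\sigma e_\beta,\qquad(PH+M\Omega)\theta_*=(C-1)\sigma e_\beta. \tag{12}
$$

*Meeting condition (4).* Under $\pi_*$ we have $\sin4X=-\sin2X$, so $J_0=0$. Also $\mathbb E[Xr\cos2X]<0$ and $\mathbb E[c\sin^22X]>0$. The matrix $M_2$ is positive semidefinite, with kernel spanned by $(\frac12,1)$.

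Let $\pi_1$ be symmetric with support $\{0,\pm\pi/6,\pm3\pi/4\}$. The values of $r\sin2X$ at $\pi/6$ and $3\pi/4$ have opposite signs, so we can choose the ratio of their weights to make $\pi_1$ stationary. Its moment $J_0$ is positive, because $\sin(2\pi/3)>0=\sin3\pi$. Put enough mass at $0$ that $\mathbb E[cw^2]-J_0>0$. This quantity is the value of its form $M_2$ at $(\frac12,1)$.

For small $\epsilon>0$, the nine-point mixture $(1-\epsilon)\pi_*+\epsilon\pi_1$ is then stationary and satisfies every condition in (4). By continuity, the two vectors in (12) still have cosine below $-\gamma$. Apply Lemma A.2(1). ∎

## C Proofs for Corrections

### C.1 Free loops

In (7), $V_a=\sin4^at$ and $T_{ab}=0$. The products $V_a'V_b$ span the $n^2$ sine functions with frequencies $2\cdot4^a$ and $4^b\pm4^a$ for $a<b$. These frequencies and the $4^a$ are all distinct, as their base-four expansions show. The fields $S_{ab}$ and $[V_a,V_b]$ are nonzero multiples of the symmetric and antisymmetric parts of $V_a'V_b$. Hence (7) is free.

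For a finitely supported signed measure $\nu$ on samples, let
$$
\Gamma(\nu)=\big((\rho(V_a))_a,\ H,\ \Omega\big)\in\mathbb R^n\times\mathrm{Sym}_n\times\mathrm{Skew}_n ,
$$
where $H=C^2G+\rho(S)$.

**Lemma C.1.** *In a free loop, every value of $\Gamma$ is attained by a finitely supported positive measure. There is also a linear map $(H',\Omega')\mapsto\nu(H',\Omega')$ into finitely supported signed measures of mass zero such that $\Gamma(\nu(H',\Omega'))=(0,H',\Omega')$.*

*Proof.* The values on positive measures form a convex cone. Using residual samples, its closure contains $((\rho(V_a))_a,\rho(S),\Omega)$ for every finite functional $\rho$. By freeness, these triples fill the space. A dense convex subset of a finite-dimensional space is the whole space, which proves the first claim.

Adding measures with opposite nonzero values gives a nonzero positive measure with $\Gamma=0$. Subtracting a multiple of it makes any mass zero. Do this for a basis of pairs $(H',\Omega')$ and extend linearly. ∎

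*Proof of Theorem 4.1.* Choose $a,b$ with $M_{aa}=0<M_{bb}$. For $\tau,\lambda>0$, Lemma C.1 gives a stationary task for which, up to a common positive factor,
$$
H=(e_a+\tau e_b)(e_a+\tau e_b)^\top+\tau^2I,\qquad\Omega=\lambda(e_ae_b^\top-e_be_a^\top).
$$
Then
$$
\langle H\theta,(PH+M\Omega)\theta\rangle=\langle H\theta,PH\theta\rangle-\lambda\tau M_{bb}\,\theta_a(\theta_a+2\tau\theta_b).
$$
As $\lambda\to\infty$, the negative set increases to $\{\theta_a(\theta_a+2\tau\theta_b)>0\}$. This set occupies a fraction $1-\arctan(2\tau)/\pi$ of the ball. Choose $\tau$ small and then $\lambda$ large, and apply Lemma A.2(1). ∎

### C.2 Proof of Theorem 4.2

*Upper bound.* The matrix $M\Omega$ depends only on the $k_*$ entries $\Omega_{ab}$ with $a<b$ and at least one truncated index. Each entry is a data moment. Take $R=I$ and $\Delta=-M\Omega\theta$, and apply Proposition 3.1 and Lemma A.2(3).

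*Lower bound.* Let $k<k_*$. We construct a two-parameter family of tasks with identical moments, and show that no single correction serves them all.

The antisymmetric matrices that vanish on the untruncated diagonal block form a space of dimension $k_*$. The map $\Omega\mapsto M\Omega$ is injective on this space. It therefore contains some $\Omega_1$ with
$$
M\Omega_1\ne0,\qquad\int\psi\,d\nu(0,\Omega_1)=0 .
$$
Since $k<\dim\mathrm{Sym}_n$, there is also a symmetric $H_1\ne0$ with $\int\psi\,d\nu(H_1,0)=0$. Choose a unit vector $\xi$ with $M\Omega_1\xi\ne0$ and $\xi^\top H_1\xi\ne0$. Choose the sign of $H_1$ so that $\xi^\top H_1\xi>0$.

Take a finitely supported positive measure that charges every atom of $\nu(H_1,0)$ and $\nu(0,\Omega_1)$. By Lemma C.1, we can add another positive measure to obtain $\Gamma=(0,I-\xi\xi^\top,0)$. Normalizing gives a task $\pi_0$ whose Hessian $H_0\succeq0$ has kernel $\mathbb R\xi$. For small $|s|$ and $|t|$,
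$$
\pi_{s,t}=\pi_0+s\,\nu(H_1,0)+t\,\nu(0,\Omega_1)
$$
is a stationary task with Hessian $H_0+sH_1$ and bracket matrix $t\Omega_1$. The Hessian is positive definite for small $s>0$.

All these tasks have the same moments. They thus receive the same matrix $R$ and the same limiting field $\Delta$. If $\Delta(0)\ne0$, Lemma A.2(2) finishes the proof. Otherwise, put $Z=D\Delta(0)$. The corrected limiting field has derivative
$$
RP(H_0+sH_1)+tRM\Omega_1+Z .
$$
The matrix $RM$ is diagonal and positive semidefinite, so Lemma A.3(2) gives $RM\Omega_1\xi\notin\mathbb R\xi$. At most one value of $t$ can therefore satisfy $(tRM\Omega_1+Z)\xi\in\mathbb R\xi$. Fix any other small $t$.

By Lemma A.3(1), the alignment form takes a negative value at $s=0$. It still does so for small $s>0$, where the Hessian is positive definite. Lemma A.2(1) gives positive ascent density. ∎

### C.3 Proof of Corollary 4.3

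If $k<(C+1)/2$, every retained index exceeds $(C+1)/2$, so nonnegative weights give $M\succ0$. If $k=1$, the requirement $P\succ0$ also gives $M\succ0$. In both cases $\mathcal V_M=\mathcal V$, and Theorem 3.2(2) applies.

If $k\ge(C+1)/2$, the window contains the one or two middle cycles, and equal weights on them give $M=0$. The signed rule (8) has $P=I$ and
$$
M=\Big(\frac{C(C-1)}2\cdot\frac{C-3}2-\frac{C(C-3)}2\cdot\frac{C-1}2\Big)I=0 .
$$
In both cases $\mathcal V_M=0$, and Theorem 3.2(1) applies. ∎
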